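# Randomized Voltage Control on Unknown Radial Grids: Polylogarithmically Many Violations Under Oblivious Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many voltage violations does it cost not to know the grid topology? Existing mistake bounds grow at least polynomially in the number of buses $n$. We show that the cost can be polylogarithmic. Consider a fully metered radial grid, under linearized power flow, that can be regulated with a positive margin. Its loads may follow any sequence with bounded steps that is fixed independently of the controller's random bits. We give a randomized controller that, with high probability, causes no violation after an initial phase. The length of this phase is polynomial in $\log n$, in the logarithm of the spread of inverter capacities, and in the ratio of voltage swing to margin. The guarantee extends to AC power flow on sufficiently lightly loaded feeders and, in expectation, to topology changes. Under the same assumptions, every deterministic controller can be forced into $e^{\Omega(n)}$ violations. On linearized meshed grids, polylogarithmically many steps suffice to protect all buses outside a set holding any prescribed constant fraction of the inverter capacity, whereas protecting every bus can cost $\Omega(n/\log n)$ violations. The results are asymptotic, and the constants are large.

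## I. Introduction

A distribution operator has to keep every bus voltage inside a safe band while loads and generation fluctuate, often without a reliable record of how the buses are connected. Some violations are then unavoidable, and the basic question is how their number scales with the size of the grid.

Yeh, Yu, Shi and Wierman [1] gave the first finite bound. Following the framework of [2], they pair a robust controller with a nested convex body chasing algorithm that tracks the models consistent with the data. Their bound is proportional to the competitive ratio of that algorithm in dimension $\Theta(n^2)$, and the optimal ratio there is $\Theta(n)$ [3]. They also require a safe action to exist for *every* model in a convex uncertainty set. Their controller is deterministic and learns passively. For the peak state of a scalar system, such a design is minimax optimal and randomization does not help [4]. We find that large grids behave very differently.

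A second family of methods identifies the network first. The inverter probing scheme of [5] perturbs every leaf in turn, which can take a linear number of steps. Logarithmically many snapshots suffice when the measured voltages form a well-spread random design [6], [7]. Polylogarithmically many *exact* matrix-vector products recover Laplacian-type matrices spectrally [8]. In our setting, by contrast, the inputs are bounded and the disturbances follow no statistical model. A disturbance can be $\sqrt n$ times larger than the effect of a random probe on a shared line.

Data-driven feedback methods estimate sensitivities during operation. The recent analysis in [9] covers nonlinear power flow, but it proves convergence for fixed loads and does not count violations.

### A. Contributions

In this summary, the ratio of voltage swing to margin is fixed and the capacities are polynomially related. The loads are oblivious, and only the true grid is assumed to be feasible.

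1. On radial grids, a randomized controller makes no mistake after $O(\log^{11}n)$ steps, with high probability (Theorem 1). This holds for linearized power flow and for sufficiently lightly loaded AC power flow. Each topology change adds the same order of mistakes in expectation (Corollary 1).
2. On arbitrary linearized networks, $O(\log^6 n)$ steps suffice to protect all buses outside a set holding any prescribed constant fraction of the capacity (Theorem 2).
3. On radial grids, deterministic controllers need $e^{\Omega(n)}$ mistakes in the worst case, and randomized ones need $\Omega(\log n/\log\log n)$. On meshed grids, randomized controllers need $\Omega(n/\log n)$ (Theorem 3).

The main idea is to close a mildly unstable loop through the grid. Loads fixed in advance can drown out a weak signal, but they cannot cancel an instability that starts from a random point.

Several ingredients have precedents. Random signs are a known way to average out arbitrary noise [10] and to isolate parts of a matrix [11]. Amplification by iteration underlies the noisy power method [12] and clustering by averaging dynamics [13]. Comparing two nearby trajectories is the method of [14] for escaping saddle points. The outer loop of Theorem 2 resembles weak regularity [15]. The lower bounds adapt ideas from worst-case identification [16] and from query lower bounds for PCA [17]. What is new here is a pair of loops that amplify all parts of a network at once, with bounded inputs and under arbitrary oblivious disturbances.

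## II. Model

We use the model of [1]. Bus 0 is the substation, and the other buses are $[n]=\{1,\dots,n\}$. Under linearized power flow, the squared voltage magnitudes satisfy
$$v(t+1)=X^\star q^c(t)+v^{\rm par}(t).$$
Here $q^c(t)\in[\underline q,\overline q]$ is the controllable reactive injection, and $v^{\rm par}(t)$ is the unobserved effect of all other injections. The matrix $X^\star$ is symmetric and unknown. It equals $2\,\mathrm{Im}\,Z$, where $Z$ is the bus impedance matrix.

In a radial grid, let $\mathcal P_i$ be the path from the substation to bus $i$, and let $x_e>0$ be the reactance of line $e$. Then $X^\star_{ij}=2\sum_{e\in\mathcal P_i\cap\mathcal P_j}x_e$. The shorter of $\mathcal P_i\cap\mathcal P_l$ and $\mathcal P_l\cap\mathcal P_j$ lies in $\mathcal P_i\cap\mathcal P_j$, so
$$X^\star_{ij}\ge\min\{X^\star_{il},X^\star_{lj}\}\ge0\qquad\text{for all }i,j,l.\tag{1}$$

Let $c=(\overline q-\underline q)/2\neq0$ be the vector of capacities. Some of its entries may vanish. Write
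$$c(B)=\sum_{i\in B}c_i,\qquad \chi=\frac{c([n])}{\min\{c_i:c_i>0\}},\qquad A=X^\star\,\mathrm{diag}(c).$$
We parametrize actions as $q^c=(\overline q+\underline q)/2+\mathrm{diag}(c)z$ with $z\in\mathcal Z=[-1,1]^n$. An unmarked norm is the $\ell_\infty$ norm or the operator norm that it induces.

To cover nonlinear effects, we consider the more general plant
$$v(t+1)=\Phi_t(z(t)),\qquad \Phi_t(z)=Az+b_t+N_t(z),\qquad t\ge0,\tag{2}$$
where $N_t(0)=0$ and $N_t$ is $\kappa$-Lipschitz on $\mathcal Z$. The linearized model is the case $\kappa=0$.

With constant-power injections $s$, no shunts and unit substation voltage, the exact AC phasors satisfy $V=\mathbf 1+Z\,\overline{(s/V)}$, where the division is entrywise.

**Lemma 1.** *Suppose that $|s_j|\le\bar s_j$ for all times and actions, and that $\xi:=\max_i\sum_j|Z_{ij}|\bar s_j\le0.1$. Then there is a unique solution with $\|V-\mathbf 1\|\le2\xi$, and $v=|V|^2$ has the form (2) with $\kappa=16\xi^2$.*

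The action $z(0)$ is given. For $t\ge1$, the controller chooses $z(t)$ after seeing $v(1),\dots,v(t)$ at all buses. Step $t$ is a *mistake* if $v(t+1)\notin[\underline v,\overline v]$. We write $\mathcal V_a=[\underline v+a\mathbf 1,\overline v-a\mathbf 1]$.

## III. Randomized Online Voltage Control

### A. Algorithm

The controller is given a failure probability $\delta\in(0,1)$ and the constants $\eta,\epsilon,\Lambda$ of Section III-B. Put
$$L=1+\ln\frac{n\chi\Lambda}{\epsilon\delta}.$$
In the algorithms and their analysis, voltages are rescaled so that $\Lambda=1$.

All learning uses one subroutine. It takes a vector $z\in\mathcal Z$ and a partition $\mathcal B$ of $[n]$ into blocks.

**PROBE$(z,\mathcal B)$.** Repeat the following $K$ times and return the average of the recorded vectors. Draw an independent uniform sign for each block, and let $\Sigma$ be the diagonal matrix that gives each bus the sign of its block. Apply $\Sigma z$ and then $-\Sigma z$, observing $v'$ and then $v''$. Record $\Sigma(v'-v'')/2$.

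For radial grids, set
$$\Gamma=\frac{\epsilon}{16L},\quad T=\Big\lceil\frac{200L}{\Gamma}\Big\rceil,\quad H=32T,\quad \nu=\frac1H,\quad K=\Big\lceil32H^2\ln\frac{4n^2H^3}{\delta}\Big\rceil,$$
and define the smoothed sawtooth
$$\psi(x)=\sum_{h=1}^Ha_h\sin\frac{hx}H,\qquad a_h=\frac2h\Big(1-\frac h{H+1}\Big).$$

---

**Algorithm 1: Randomized controller for radial grids**

1. Set $\mathcal B=\{[n]\}$, $\theta_{[n]}=0$ and $\hat X=0$.

2. Perform $4H$ rounds of the following.

   (a) Draw $y$ uniformly from $[0,1]^n$.

   (b) Repeat $T$ times. For $h=1,\dots,H$, obtain $Y^h=\mathrm{PROBE}(\sin(hy/H),\mathcal B)$ and $\tilde Y^h=\mathrm{PROBE}(\cos(hy/H),\mathcal B)$. For each block $B$ and each $i\in B$, compute
   $$G_i=\sum_ha_h\Big(Y_i^h\cos\frac{hy_i}H-\tilde Y_i^h\sin\frac{hy_i}H\Big)-\theta_B\sum_{j\in B}c_j\psi(y_j-y_i).$$
   Then update $y\leftarrow(1+\Gamma/4)(y+G)$.

   (c) Sort each block $B$ by $y$ and cut it at every gap larger than 1. If $c(B)=0$, cut it into singletons. Set $\hat X_{ij}=\theta_B$ for each pair $i,j\in B$ that is now separated. The pieces are the new blocks. A singleton inherits $\theta_B$, and any other piece receives $\theta_B+\nu/c(B)$.

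3. Set $\hat A_{ij}=\hat X_{ij}c_j$ for $i\ne j$. Set the diagonal of $\hat A$ to $\mathrm{PROBE}(\mathbf 1,\{\{1\},\dots,\{n\}\})$.

4. At each later step $t$, define $\hat v(z)=v(t)+\hat A(z-z(t-1))$. Apply any $z\in\mathcal Z$ with $\hat v(z)\in\mathcal V_{\eta+\epsilon/2}$. If there is none, repeat the last action.

---

The number $\theta_B$ is a lower estimate of the reactance shared by all buses of $B$. In step 2(b), any shared reactance beyond $\theta_B$ pulls the values $y_i$ together, while the factor $1+\Gamma/4$ pushes them apart. Strongly coupled subtrees stay together, and weakly coupled ones separate exponentially fast. The vector $y$ grows only in memory, since the grid receives only its sines and cosines. In step 4, one may select the action that minimizes a convex cost, such as the one in [1].

### B. Assumptions

**Assumption 1.** *The grid and the maps $\Phi_t$ are fixed before the controller draws its random bits. For a known $\eta$, we have $\|\Phi_t(z)-\Phi_{t-1}(z)\|\le\eta$ for all $t\ge1$ and $z\in\mathcal Z$.*

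We call such loads *oblivious*. They may be chosen with full knowledge of the grid and of the algorithm. Against a deterministic controller, obliviousness is no restriction.

**Assumption 2.** *A number $\Lambda\ge\max\{\|A\|,\eta,\epsilon\}$ is known.*

The quantity $\|A\|$ is the largest voltage shift that all inverters together can produce from their midpoints in the linearized model. It is a voltage scale and need not grow with $n$. No other knowledge of the network is used, and there is no lower bound on the reactances.

**Assumption 3.** *For a known $\epsilon>0$ and every $t\ge0$, some $z\in\mathcal Z$ satisfies $\Phi_t(z)\in\mathcal V_{\eta+\epsilon}$.*

This is the margin required in [1], but here it is required only of the true grid. For any fixed disturbance sequence, the three assumptions of [1] imply ours, with $\Lambda$ computed from their uncertainty set.

### C. Main results

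**Theorem 1 (Radial grids).** *Let the grid be radial, let Assumptions 1–3 hold, and let $\kappa\le10^{-6}\epsilon/L^2$. With probability at least $1-\delta$, Algorithm 1 makes no mistake after step*
$$T_0=O\big(L^{11}(\Lambda/\epsilon)^5\big).$$

Here $T_0$ is the duration of steps 1–3, and the implied constant is absolute. The theorem applies to the linearized model without further conditions. By Lemma 1, it applies to AC power flow when $\xi\le0.1$ and $16\xi^2\le10^{-6}\epsilon/L^2$.

For comparison, take equal capacities and a star whose reactances are known up to a factor of two. With $\Lambda=\|A\|$, the bound of [1] is then of order at least $n^2\Lambda/\epsilon$, even with the optimal chaser of [3]. Theorem 1 also bounds the time of the last mistake, which [1] does not. On the other hand, our dependence on $\Lambda/\epsilon$ is worse, and the probes may themselves cause violations during the first $T_0$ steps.

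**Corollary 1 (Topology changes).** *In the setting of Theorem 1, suppose that the network is replaced by another radial network at $S$ unknown times fixed in advance. The bound $\eta$ is waived at those times. Run Algorithm 1 with $\delta=1/2$, and restart it whenever step 4 is infeasible or makes a mistake. Then the expected number of mistakes is at most $2(S+1)(T_0+1)$.*

**Theorem 2 (Arbitrary networks).** *Let $X^\star$ be any symmetric matrix, let $\kappa=0$, and let Assumptions 1–3 hold. For $\alpha\in(0,1)$, put $L_\alpha=L+\ln(1/\alpha)$. There is a randomized controller for which the following holds with probability at least $1-\delta$. At every step after the first*
$$O\big(L_\alpha^6\,(\Lambda/(\alpha\epsilon))^8\big),$$
*the buses outside their limits have total capacity at most $\alpha\,c([n])$.*

**Theorem 3 (Lower bounds).** *Let $\kappa=0$, $[\underline q_i,\overline q_i]=[-1,1]$, $z(0)=0$, $\eta=\epsilon=0.1$ and $\Lambda=2$. Let the voltage limits be $\pm2$ around nominal, and let $n$ be sufficiently large. Among instances satisfying Assumptions 1–3:*

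*(a) every deterministic controller makes at least $e^{n/500}$ mistakes on some radial instance;*

*(b) every randomized controller makes $\Omega(\log n/\log\log n)$ mistakes in expectation on some radial instance;*

*(c) every randomized controller makes $\Omega(n/\log n)$ mistakes in expectation on some meshed instance.*

The voltage unit in Theorem 3 is arbitrary. For these parameters, the minimax expected number of mistakes on radial grids is $(\log n)^{\Theta(1)}$ with randomization and at least exponential without it. Part (a) also explains the strong feasibility assumption of [1]. If only the true grid is feasible, no deterministic model chasing rule has a polynomial mistake bound.

## IV. Proofs

We first analyze PROBE. We then show that a round of Algorithm 1 keeps strongly coupled subtrees whole and separates weakly coupled pairs, which gives Theorem 1. Theorem 2 and Lemma 1 follow. Theorem 3 is proved in Section V.

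### A. The probing subroutine

Let $A^{\mathcal B}$ be $A$ with all entries between different blocks set to zero.

**Lemma 2 (PROBE is accurate).** *A call returns $A^{\mathcal B}z+e(z)$, where the function $e$ is determined by the starting time, the partition and the signs of that call. Let $\nu\ge2\kappa$. With probability at least $1-2n^2e^{-K\nu^2/32}$, the function $e$ is bounded by $\nu$ and is $\nu$-Lipschitz on $\mathcal Z$. If $\kappa=0$ and $\mathcal B=\{[n]\}$, then $e$ is constant in $z$.*

We call the call *accurate* when both bounds on $e$ hold.

*Proof.* Suppose that repetition $k$ uses $\Sigma_k$ at times $t_k$ and $t_k+1$. The output is
$$\frac1K\sum_k\Sigma_kA\Sigma_kz+\frac1{2K}\sum_k\Sigma_k(b_{t_k}-b_{t_k+1})+\frac1{2K}\sum_k\Sigma_k\big(N_{t_k}(\Sigma_kz)-N_{t_k+1}(-\Sigma_kz)\big).$$
In the first term, entries within a block are unchanged. Every other entry is multiplied by an average of $K$ independent uniform signs. By Hoeffding's inequality and a union bound, with the stated probability all these averages and all coordinates of the second term have magnitude at most $\nu/4$. The third term is bounded by $\kappa$ and is $\kappa$-Lipschitz. Since $\|A\|\le1$, the claims follow. ∎

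### B. Radial grids

The parameters satisfy $H\le1.1\cdot10^5L^2/\epsilon$. Hence $\ln H\le15L$ and $\kappa\le\nu/2$. Also $\nu\le\Gamma/(6400L)$.

The weights $a_hh/H$ are nonnegative and sum to 1. Moreover, $1+H\psi'(x)$ is the Fejér kernel at $x/H$, which is nonnegative. Therefore
$$-\nu\le\psi'\le1\ \text{ on }\mathbb R,\qquad \psi'\ge\cos1>\tfrac12\ \text{ on }[-1,1].\tag{3}$$

Consider a round that starts with the invariant
$$0\le\theta_B\le X^\star_{ij}\qquad\text{for all }B\in\mathcal B\text{ and }i,j\in B.\tag{4}$$
Put $W_{ij}=(X^\star_{ij}-\theta_B)c_j$ if $i$ and $j$ lie in the same block $B$, and $W_{ij}=0$ otherwise. Then $W$ is nonnegative and its row sums are at most 1.

Condition on the past and on the signs of all calls in this round, and suppose that these calls are accurate. The initial vector $y^0$ is still uniform, and step 2(b) is the deterministic recursion
$$y_i^{k+1}=(1+\Gamma/4)\Big(y_i^k+\sum_jW_{ij}\psi(y_j^k-y_i^k)+g_i^k(y^k)\Big).\tag{5}$$
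Here $g^k$ collects the errors from Lemma 2. On all of $\mathbb R^n$, it satisfies
$$\|g^k\|\le2\nu\sum_ha_h\le4\nu(1+\ln H)\le\frac\Gamma{100},\qquad \mathrm{Lip}(g^k)\le4\nu\sum_h\frac{a_hh}H=4\nu.\tag{6}$$
The next two lemmas concern such a round. For $i\neq j$, let $U_{ij}=\{l:X^\star_{il}\ge X^\star_{ij}\}$. This is the set of buses at or below the lowest common ancestor of $i$ and $j$.

**Lemma 3 (Strong subtrees stay whole).** *If $U=U_{ij}$ lies in a block $B$ and $(X^\star_{ij}-\theta_B)c(U)\ge\Gamma$, then the round does not split $U$.*

*Proof.* It suffices to show that the spread of $y$ on $U$ never exceeds 1. This holds initially. Let $y_-$, $y_+$ and $\bar y$ be the minimum, maximum and $c$-weighted mean of the current $y$ on $U$, and suppose that $y_+-y_-\le1$.

By (1), $W_{lm}\ge\Gamma c_m/c(U)$ for $l,m\in U$. Again by (1), if $m\notin U$ then $W_{lm}$ is the same for all $l\in U$. So we may define
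$$w=\sum_{m\notin U}W_{lm},\qquad \phi(x)=\sum_{m\notin U}W_{lm}\psi(y_m-x),$$
and (3) gives $-w\le\phi'\le\nu$.

For $l,m\in U$, we have $\psi(y_m-y_l)=\beta_{lm}(y_m-y_l)$ with $\beta_{lm}\in[\frac12,1]$. Writing $y_m-y_l=(y_+-y_l)-(y_+-y_m)$ gives
$$\begin{aligned}y_l+\sum_mW_{lm}\psi(y_m-y_l)&\le y_l+(1-w)(y_+-y_l)-\tfrac\Gamma2(y_+-\bar y)+\phi(y_l)\\&\le y_+-\tfrac\Gamma2(y_+-\bar y)+\phi(y_+).\end{aligned}$$
In the same way, the left side is at least $y_-+\frac\Gamma2(\bar y-y_-)+\phi(y_-)$. By (5) and (6), the new spread is at most
$$(1+\Gamma/4)(1-\Gamma/2+\nu+\Gamma/50)\le1.\qquad∎$$

**Lemma 4 (Weak pairs separate).** *If $i\ne j$ lie in a block $B$ and $(X^\star_{ij}-\theta_B)c(B)\le\nu$, then the round separates them with probability at least $1-6n^2e^{-25L}$.*

*Proof.* Let $D=\{i\}\cup\{l\in B:X^\star_{il}>X^\star_{ij}\}$, so that $j\notin D$. By (1), $X^\star_{lm}\le X^\star_{ij}$ for all $l\in D$ and $m\in B\setminus D$. Hence, in every row of $W$, the entries that cross between $D$ and its complement sum to at most $\nu$.

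Run (5) from $y^0$ and from $y^0+\tau\mathbf 1_D$, where $\tau>0$. Write the difference of the two trajectories as $\tau(1+\Gamma/4)^k\Delta^k$. Then $\Delta^0=\mathbf 1_D$. By (3), (6) and the mean value theorem,
$$\Delta_l^{k+1}=\Delta_l^k+\sum_mW_{lm}\beta_{lm}^k(\Delta_m^k-\Delta_l^k)+r_l^k,$$
where $\beta^k_{lm}\in[-\nu,1]$ and $\|r^k\|\le4\nu\|\Delta^k\|$.

Move into the remainder the terms that cross the cut and the terms with $\beta^k_{lm}<0$. Each group contributes at most $2\nu\|\Delta^k\|$. The other terms define a row-stochastic matrix $P^k$ with $P^k\mathbf 1_D=\mathbf 1_D$, and
$$\|\Delta^{k+1}-P^k\Delta^k\|\le8\nu\|\Delta^k\|.$$
Induction gives
$$\|\Delta^T-\mathbf 1_D\|\le(1+8\nu)^T-1\le e^{1/4}-1<\tfrac13.$$
Thus $f(y^0):=y_i^T-y_j^T$ increases along the direction $\mathbf 1_D$ at rate at least $(1+\Gamma/4)^T/3\ge e^{25L}/3$.

On each line $p+\tau\mathbf 1_D$, the condition $|f|\le n$ therefore confines $\tau$ to an interval of length at most $6ne^{-25L}$. Every point of the unit cube has this form with $p$ in one of the facets $\{p_l=0\}$, $l\in D$, and each of these parametrizations has Jacobian 1. So $\Pr(|f|\le n)\le6n^2e^{-25L}$. If $|f|>n$, then a gap larger than 1 lies between $i$ and $j$ in the sorted block. ∎

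The two lemmas give an identification result, which is of independent interest.

**Theorem 4.** *Under the hypotheses of Theorem 1, with probability at least $1-\delta$,*
$$\hat X_{ij}\le X^\star_{ij}\quad\text{and}\quad(X^\star_{ij}-\hat X_{ij})\,c(U_{ij})\le\Gamma\qquad\text{for all }i\ne j,\tag{7}$$
*and $\|A-\hat A\|\le\epsilon/8$.*

*Proof.* There are $8H^2T+1\le H^3$ calls to PROBE. By Lemma 2, all are accurate except with probability $\delta/2$. Over all rounds and pairs, the failure probabilities in Lemma 4 sum to at most $12Hn^4e^{-25L}\le\delta/2$. Assume that no failure occurs.

*The invariant.* Condition (4) holds initially. If distinct $i,j\in B$ remain together in a round, then Lemma 4 gives $X^\star_{ij}>\theta_B+\nu/c(B)$. Also $X^\star_{ii}\ge X^\star_{ij}$ by (1). So (4) is preserved, and Lemmas 3 and 4 apply in every round.

*Termination.* Let $B_0\supseteq\dots\supseteq B_k$ be the blocks containing a bus $i$ after $0,\dots,k$ rounds. Suppose that $|B_k|\ge2$ and $c(B_k)>0$. By (4),
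$$1\ge\sum_jX^\star_{ij}c_j\ge\sum_{r<k}(\theta_{B_{r+1}}-\theta_{B_r})\,c(B_{r+1})=\nu\sum_{r<k}\frac{c(B_{r+1})}{c(B_r)}.$$
At most $\log_2\chi$ of these ratios are below $1/2$. Hence $k\le2H+\log_2\chi\le3H$. It follows that all blocks are singletons after $3H+2\le4H$ rounds.

*Accuracy.* The first part of (7) follows from (4). For the second, let $B$ be the last block that contains all of $U_{ij}$. That set was split in the next round, so Lemma 3 gives $(X^\star_{ij}-\theta_B)c(U_{ij})<\Gamma$. The values $\theta$ never decrease, so $\hat X_{ij}\ge\theta_B$. This proves (7).

Fix $i$, and list the buses $j\ne i$ with $c_j>0$ in order of decreasing $X^\star_{ij}$. Then $c(U_{ij})$ is at least the total capacity listed up to and including $j$. Comparison with $\int dx/x$ gives
$$\sum_{j\ne i}|A_{ij}-\hat A_{ij}|\le\Gamma\sum_{j\neq i,\ c_j>0}\frac{c_j}{c(U_{ij})}\le\Gamma(1+\ln\chi)\le\frac\epsilon{16}.$$
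The diagonal error is at most $\nu\le\epsilon/16$ by Lemma 2. ∎

*Proof of Theorem 1.* Steps 1–3 take at most $2KH^3=O(LH^5)=O(L^{11}/\epsilon^5)$ time steps. On the event of Theorem 4, at every later step and for all $z\in\mathcal Z$,
$$\|\hat v(z)-\Phi_{t-1}(z)\|\le2(\|A-\hat A\|+\kappa)\le\epsilon/2.$$
So the action that Assumption 3 provides for $\Phi_{t-1}$ is feasible in step 4. Conversely, every feasible $z$ has $\Phi_{t-1}(z)\in\mathcal V_\eta$. Assumption 1 then gives $\Phi_t(z)\in[\underline v,\overline v]$. ∎

*Proof of Corollary 1.* Each run of the algorithm makes at most $T_0+1$ mistakes. Call a run *wasted* if it ends without containing a topology change. By the preceding proof, a run is wasted with probability at most $1/2$, conditionally on the past. At most $S+1$ runs are not wasted. Hence the expected number of runs is at most $2(S+1)$. ∎

### C. Arbitrary networks

Without a tree we return to consistent model chasing, and we use an unstable loop to find data that refute the current model.

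Delete the buses with $c_i=0$, which affect neither the plant nor the conclusion. Let $\mu_i=c_i/c([n])$. In this subsection, inner products and the order $\preceq$ refer to $\langle f,g\rangle=\sum_i\mu_if_ig_i$, whose norm is $\|\cdot\|_\mu$. The matrix $A$ is self-adjoint. Set
$$\rho=\frac{\alpha\epsilon}{24},\qquad\nu=\frac\rho{16},\qquad\omega=1+\frac\rho{16},\qquad\tau=\frac1{n\sqrt\chi},$$
and let $T$ be the least integer with $\tau\omega^T\ge4$. The integers $J$ and $K$ are chosen below. All calls to PROBE use the partition $\{[n]\}$.

Let $\hat A$ be a known self-adjoint matrix with $\|\hat A\|\le1$, and let $E$ be either of $\pm(A-\hat A)/2$. Then $\|E\|\le1$, so $-I\preceq E\preceq I$. By Lemma 2, an accurate call yields $Ez+\zeta$, where $\|\zeta\|\le\nu$ and $\zeta$ does not depend on $z$. Write $E_U$ for the principal submatrix on $U$.

**TEST$(E)$.** Start with $U=[n]$ and $\lambda=1$. While $\lambda>\rho$, perform the following stage.

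1. Make $J$ runs. Each starts from a uniform $z\in[-1,1]^U$, extended by zero outside $U$, and repeats $T$ times
$$z\leftarrow\mathrm{clip}_{[-1,1]}\Big(\omega\,\frac{z+E_Uz+\zeta_U}{1+\lambda}\Big),$$
with a new call to PROBE each time.
2. Delete from $U$ every bus that was clipped in some run, and decrease $\lambda$ by $1/(16T)$.

**Lemma 5 (TEST certifies the surviving buses).** *Suppose that $E_U\preceq\lambda I$ at the start of a stage and that its calls are accurate. With probability at least $1-ne^{-J/(32T)}$, the same relation holds for the new $U$ and $\lambda$.*

*Proof.* We use an inequality of the type known as a quantum union bound [18]. Let $0\preceq M_k\preceq I$ be self-adjoint, let $x_0=f$ be a unit vector, and let $x_k=M_kx_{k-1}$ for $k\le m$. Then
$$1-\langle f,x_m\rangle=\sum_k\langle f,(I-M_k)x_{k-1}\rangle\le\Big(\sum_k\langle f,(I-M_k)f\rangle\Big)^{1/2}.\tag{8}$$
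This follows from Cauchy–Schwarz, because $\langle x_{k-1},(I-M_k)x_{k-1}\rangle\le\|x_{k-1}\|_\mu^2-\|x_k\|_\mu^2$, and these differences sum to at most 1.

Condition on the signs of the stage. The runs are then independent, and each is a deterministic function of its starting point. Let $\pi_i$ be the probability that bus $i$ is clipped during a run, averaged over the $J$ runs. Put $M=(I+E_U)/(1+\lambda)$, so that $0\preceq M\preceq I$.

Fix a run and a unit vector $f$ supported on $U$. Compare the starting points $z$ and $z+\tau f$. Since $|f_i|\le\sqrt\chi$, the second lies in the cube with probability at least $1/2$. Work on that event.

After $T$ steps, the two trajectories differ by
$$\tau\omega^T\,\Theta_TM\cdots\Theta_1Mf.$$
Each $\Theta_k$ is diagonal with entries in $[0,1]$, and its $i$th entry is 1 unless $i$ is clipped in one of the trajectories. The difference has $\mu$-norm at most 2, so $\|\Theta_TM\cdots\Theta_1Mf\|_\mu\le1/2$. By (8),
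$$\tfrac14\le T\langle f,(I-M)f\rangle+T\sum_i\mu_if_i^2\,\mathbf 1[i\text{ is clipped in either trajectory}].$$
Restricted to our event, the law of $z+\tau f$ is dominated by the uniform law. Taking expectations and averaging over the runs gives, for every unit $f$,
$$\tfrac18\le T\langle f,(I-M)f\rangle+2T\sum_i\mu_if_i^2\pi_i.\tag{9}$$

A bus survives the stage with probability at most $e^{-J\pi_i}$. So, with the stated probability, every survivor has $\pi_i\le1/(32T)$. For a unit $f$ supported on the survivors, (9) then gives
$$\lambda-\langle f,Ef\rangle=(1+\lambda)\langle f,(I-M)f\rangle\ge\frac1{16T}.\qquad∎$$

*Proof of Theorem 2.* Call a matrix $A'$ *consistent* if it is self-adjoint, satisfies $\|A'\|\le1$, and reproduces all outputs of PROBE so far to within $\nu$. The consistent sets are convex and nested. They contain $A$ as long as all calls are accurate. Let $p=1+1/L$, and define
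$$\Psi(A')=\sum_i\mu_i\|A_i'\|_p^2\in[0,1],$$
where $A'_i$ is the $i$th row.

The controller works in epochs. In each epoch it takes the consistent $\hat A$ that minimizes $\Psi$ and runs TEST for both signs of $E$. Let $F$ be the set of buses deleted in either test. If $\mu(F)\le\rho$, learning stops. Assume for now that all calls are accurate and that Lemma 5 never fails.

*Progress.* Suppose that bus $i$ is clipped after a probe $z$. Since $|z_i|\le1$ and $\lambda>\rho$,
$$|(Ez)_i|\ge(1+\rho)/\omega-1-\nu\ge\rho/2.$$
Thus $|((A-\hat A)z)_i|\ge\rho$. The next estimate $\hat A'$ satisfies $|((A-\hat A')z)_i|\le2\nu$. Hence $\|\hat A_i'-\hat A_i\|_1\ge\rho/2$ for all $i\in F$.

For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ [19]. Also $\|a\|_1\le e\|a\|_p$ for our $p$. Since $\hat A$ minimizes $\Psi$ over a convex set containing $\hat A'$, an epoch with $\mu(F)>\rho$ gives
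$$\Psi(\hat A')-\Psi(\hat A)\ge(p-1)\sum_i\mu_i\|\hat A_i'-\hat A_i\|_p^2\ge\frac{\rho^3}{30L}.$$
So there are $O(L/\rho^3)$ epochs.

Each epoch has $O(T)$ stages of $JT$ calls, and $T=O(L/\rho)$. Take $J=\Theta(TL_\alpha)$ and $K=\Theta(L_\alpha/\rho^2)$ with large enough constants. By Lemmas 2 and 5 and a union bound, the total failure probability is at most $\delta$. Learning takes $O(L_\alpha^6/\rho^8)$ steps.

*Control.* When learning stops, the two tests show that $-\rho I\preceq E\preceq\rho I$ on the complement of $F$. Let $z\in\mathcal Z$. This submatrix contributes at most $\rho$ to $\sum_i\mu_i|(Ez)_i|$. The rows in $F$ contribute at most $\mu(F)$, and by self-adjointness so do the columns in $F$. Hence $\sum_i\mu_i|((A-\hat A)z)_i|\le6\rho$. With $\hat v$ defined as in Algorithm 1, it follows that
$$\sum_i\mu_i|\hat v_i(z)-\Phi_{t-1}(z)_i|\le12\rho.$$

Let $d(v)$ be the $\mu$-weighted $\ell_1$ distance from $v$ to $\mathcal V_{\eta+\epsilon}$. The controller applies a minimizer $z$ of $d(\hat v(z))$ over $\mathcal Z$. By Assumption 3, the minimum is at most $12\rho$. So $d(\Phi_{t-1}(z))\le24\rho=\alpha\epsilon$. By Assumption 1, a bus $i$ that violates its limits under $\Phi_t(z)$ contributes more than $\mu_i\epsilon$ to this distance. Such buses therefore have total weight at most $\alpha$. ∎

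### D. AC power flow

*Proof of Lemma 1.* We use the fixed-point approach of [20]. On the ball $\|V-\mathbf 1\|\le2\xi$, we have $|V_j|\ge0.8$. The map $V\mapsto\mathbf 1+Z\,\overline{(s/V)}$ sends this ball into itself and has Lipschitz constant at most $\xi/0.64<0.16$. This gives existence and uniqueness.

Take two actions $z,z'$ at the same time, and put $d=\|z-z'\|$. Since $c_j\le\bar s_j$, we have $|s_j-s_j'|\le\bar s_jd$. Hence $\|V-V'\|\le1.25\xi d+0.16\|V-V'\|$, and so $\|V-V'\|\le1.5\xi d$. The identity
$$V-V'-Z\,\overline{(s-s')}=Z\,\overline{(s-s')(1/V-\mathbf 1)+s'(1/V-1/V')}$$
then bounds its left side by $5\xi^2d$.

Now $2\,\mathrm{Re}\big(Z\,\overline{(s-s')}\big)=A(z-z')$, and $|V|^2=\mathbf 1+2\,\mathrm{Re}(V-\mathbf 1)+|V-\mathbf 1|^2$. The last term changes by at most $4\xi\cdot1.5\xi d$. So $|V|^2-Az$ is Lipschitz in $z$ with constant $10\xi^2+6\xi^2$. ∎

## V. Case Study: Two Feeders Under Opposite Stress

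This case study is analytical, and it proves Theorem 3. One hub has an overvoltage and another has an undervoltage. Each inverter must act according to the hub that it is attached to, and the attachments are unknown.

### A. Setup

Buses 1 and 2 are the hubs. Let $\sigma\in\{\pm1\}^n$ with $\sigma_1=1$ and $\sigma_2=-1$. Each bus $j\ge3$ is attached to the hub $h(j)$ that has the same sign. Write
$$u=\frac{\mathbf 1^\top z}{2n},\qquad m=\frac{\sigma^\top z}{2n},\qquad D=\mathrm{diag}(0,0,1,\dots,1),\qquad\beta=n^{-1/2}.$$

In the *radial grid*, each hub is joined to the substation by a line with $2x=1/n$. Each other bus is joined to its hub by a line with $2x=1$. Then $\|A\|\le2$ and
$$Az=Dz+u\mathbf 1+m\sigma.\tag{10}$$

In the *meshed grid*, all lines have the same ratio $r/x$. So $A$ is the inverse of the grounded Laplacian with weights $1/(2x)$. Bus $j\ge3$ is joined to its hub with weight $\beta$ and to the substation with weight $1-\beta$. A hub with $n_h$ attached buses is joined to the substation with weight $\beta(n-n_h)$. The vector $y=Az$ then solves
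$$y_j=z_j+\beta y_{h(j)}\quad(j\ge3),\qquad y_h=\beta z_h+\frac1n\sum_{j:h(j)=h}y_j\quad(h=1,2).$$
For $n\ge9$, these equations give $\|A\|\le2$ and
$$|y_j-z_j|\le2\beta\quad(j\ge3),\qquad y_h=u+\sigma_hm+O(\beta)\quad(h=1,2).\tag{11}$$

In both grids, measure voltages from nominal and let $b_t=b^\star+\zeta_t$, where $b^\star=(2.2,-2.2,0,\dots,0)$. Call the instance *admissible* if $|\mathbf 1^\top\sigma|\le0.08n$ and $\|\zeta_t\|\le0.05$ for all $t$.

An admissible instance satisfies Assumption 1. For large $n$, (10) and (11) show that $z=-\sigma$ puts every voltage in $[-1.8,1.8]$, so Assumption 3 holds too. On the other hand, $v_1-v_2\ge4.3+2m-O(\beta)$. Hence, on an admissible instance with $n$ large,
$$\text{every step with }|m|<0.1\text{ is a mistake.}\tag{12}$$

### B. Results

*Proof of Theorem 3(a).* Run the controller for $M=\lceil e^{n/500}\rceil$ steps on the fictitious plant $z\mapsto b^\star+Dz+u\mathbf 1$. The resulting actions $z(t)$ do not depend on $\sigma$.

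Draw $\sigma_3,\dots,\sigma_n$ independently and uniformly. For fixed $z\in\mathcal Z$ and large $n$, Hoeffding's inequality gives $\Pr(|\sigma^\top z|>0.08n)\le2e^{-n/400}$. By a union bound, some $\sigma$ satisfies $|\sigma^\top z|\le0.08n$ for all of $z=\mathbf 1,z(1),\dots,z(M)$.

Take the radial grid with this $\sigma$. Set $\zeta_t=-m(t)\sigma$ for $1\le t\le M$, and $\zeta_t=0$ otherwise. This instance is fixed in advance and is admissible. By (10), it produces exactly the voltages of the fictitious plant, so the controller takes the same actions. All $M$ steps are mistakes by (12). ∎

The same cancellation defeats a randomized controller if $\zeta_t$ may depend on the current action, because the fictitious trajectory is still independent of $\sigma$. So obliviousness cannot simply be dropped from Theorem 1.

*Proof of Theorem 3(b) and (c).* Draw $\sigma$ as above. For $1\le t\le n$, draw $\zeta_t$ independently from $\mathcal N(0,\varsigma^2I)$ with $\varsigma^2=0.05^2/(6\ln n)$, and set $\zeta_t=0$ otherwise. The instance is admissible with probability $1-o(1)$.

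Let $\mathcal H_t$ consist of the controller's random bits and $v(1),\dots,v(t)$. It determines $z(t)$. Let $I_t$ be the mutual information between $\sigma$ and $\mathcal H_t$, so that $I_1=0$.

Put $Y=\sum_{j\ge3}\sigma_jz_j(t)$. If $\sigma$ and $\mathcal H_t$ were independent, then $Y$ would be sub-Gaussian with variance proxy $n$, and so $\mathbb Ee^{Y^2/(4n)}\le\sqrt2$. The Donsker–Varadhan inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f$ therefore gives $\mathbb EY^2\le4n(I_t+\frac12\ln2)$. Since $|\sigma^\top z(t)-Y|\le2$,
$$\mathbb E\,m(t)^2\le\frac{2(I_t+1)}n,\qquad\Pr(|m(t)|\ge0.1)\le\frac{200(I_t+1)}n.\tag{13}$$

For any $\mathcal H_t$-measurable vector $\bar y$, the chain rule and the formula for the divergence between Gaussians give
$$I_{t+1}-I_t\le\frac{\mathbb E\|Az(t)-\bar y\|_2^2}{2\varsigma^2}\qquad(1\le t\le n).$$

For the radial grid, take $\bar y=Dz(t)+u(t)\mathbf 1$. By (10) and (13), $I_{t+1}+1\le(1+\varsigma^{-2})(I_t+1)$. So $I_t+1\le n/400$ for all $t$ up to some $M=\Theta(\log n/\log\log n)$.

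For the meshed grid, take $\bar y=Dz(t)$. By (11), the squared norm is at most $4\beta^2n+8=12$. So $I_t+1\le n/400$ for all $t$ up to some $M=\Theta(n/\log n)$.

In either case, fix $t\le M$. By (12) and (13), with probability at least $1/2-o(1)$ the instance is admissible and step $t$ is a mistake. Averaging shows that some admissible instance forces at least $M/3$ mistakes in expectation. ∎

## VI. Conclusion

For fully metered radial grids with oblivious loads, a fixed relative margin and polynomially related capacities, an unknown topology costs only polylogarithmically many violations under linearized power flow. Randomization is necessary for this. On general meshed grids, a polylogarithmic guarantee holds once a small fraction of the capacity may be left unprotected, and it fails if every bus must be protected.

Several questions remain. The constants and exponents in our upper bounds are far too large for feeders of realistic size, and we report no simulations. The true exponent of $\log n$ for radial grids lies between 1 and 11. We bound the number of violations, but we do not try to limit their size or the control effort during probing. The AC guarantee requires light loading, and unbalanced three-phase grids and partial metering are not covered.
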